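\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Jb}{\bar J}
\newcommand{\Jh}{\hat J}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}

\title{Global Input-to-State Stable Attitude Control under Input Delay: Possible for Triaxial Bodies, Impossible for Axisymmetric Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether attitude control on $SO(3)$ can be globally input-to-state stable (ISS) when the control moment is delayed. The answer depends on the inertia. If exactly two principal moments are equal, no causal controller achieves ISS for any delay $\tau>0$, even with the delay and the inertia known: disturbances of order $\tau^{-2}$ defeat every controller. For any delay bound and any compact set of inertias with three distinct principal moments, we construct one switching adaptive controller that makes the tracking error globally exponentially ISS, with the disturbance and the reference rates as inputs. The delay may be unknown, time-varying or distributed, provided that it is common to the three axes and preserves the order of the commands. The state is measured exactly and the moment is not saturated. The controller brakes a fast tumble with a constant moment perpendicular to the mean spin axis, of size proportional to the $3/2$ power of the spin rate. We also show that the sampled geometric PD law is not ISS on such bodies, even with an exact model and any bounded adaptive augmentation.
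\end{abstract}

\section{Introduction}

Geometric attitude controllers are defined directly on $SO(3)$ so that their guarantees cover large maneuvers \cite{lee10}. $L_1$ adaptive controllers filter their estimates so that fast adaptation leaves a positive time-delay margin \cite{cao10}. Kotaru, Edmonson and Sreenath \cite{kotaru} combined the two for a quadrotor carrying an unknown off-center mass. They proved exponential input-to-state stability of the error between the vehicle and a reference model. Their analysis has no delay, and it assumes that the lumped uncertainty and its derivative are bounded, although that uncertainty is quadratic in the angular velocity.

This leaves open whether the aims of the two methods are compatible. Can one controller give exponential ISS from every initial state, without knowing the inertia, and keep a delay margin that depends neither on the initial state nor on the size of the disturbance? We show that this is decided by the symmetry of the body.

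\subsection{Related Work}
Without delay, global exponential attitude tracking is achieved by hybrid control \cite{lee15}, and unknown inertia is treated in \cite{lee13}. The geometric $L_1$ design was extended to $SE(3)$ in \cite{l1quad}, with guarantees inside a tube around the reference. The recent adaptive designs \cite{thapa,ali} prove local exponential convergence.

Attitude control with delay has been studied on bounded regions of attraction \cite{ailon,chunodkar}. Lag is known to be harmful at high spin, and \cite{raj} compensates a known motor lag for the reduced attitude of a spinning body. For general nonlinear systems, small delays preserve ISS in a semiglobal sense, so the admissible delay shrinks as the state and the disturbance grow \cite{teel}. The global results of \cite{mazenc} use linear growth conditions, which Euler's equations violate. Predictor feedback stabilizes forward complete systems globally, given an exact model, a known delay and no disturbance \cite{krstic}. Superlinear uncertainty can make sampled-data stabilization impossible \cite{xue}. To our knowledge, no published attitude controller is globally exponentially ISS under an unknown delay, even for a known nonspherical inertia.

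\subsection{Challenges}
The angular velocity of a tumbling body oscillates at a frequency proportional to its size. At high spin, any fixed delay covers many oscillations, and the controller cannot know the phase at which its command will act. To first order, a moment that ignores the phase changes only the spin about one principal axis. It leaves the nutation amplitude unchanged. Braking that spin takes the body to the separatrix of the intermediate axis, where a small disturbance can decide when the body flips.

\subsection{Contribution}
We call an inertia matrix \emph{triaxial} if its three eigenvalues are distinct, and \emph{axisymmetric} if exactly two are equal.
\begin{enumerate}
\item No causal controller makes an axisymmetric body ISS under a positive constant delay (Theorem~\ref{thm:no}).
\item On a triaxial body, the sampled geometric PD law with an exact model and any bounded augmentation is not ISS, whatever the sampling period (Proposition~\ref{prop:pd}).
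\item For each compact set of triaxial inertias and each delay bound, one adaptive controller gives global exponential ISS for all common, order-preserving delays within the bound (Theorem~\ref{thm:main}). It uses exact state measurements and unsaturated moments. This is the main result.
\item These results classify the rigid bodies that can be made ISS under delay (Corollary~\ref{cor:iff}).
\end{enumerate}
The construction uses a second-order effect of a constant body-fixed moment. Motion under such moments is a classical subject \cite{leimanis,livneh}. We show that the effect shrinks spin and nutation at the same rate, and we make it usable from every initial state with an unknown inertia.

\subsection{Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:neg} states the negative results. Section~\ref{sec:control} presents the controller and the main theorem, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

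\section{Attitude Dynamics on $SO(3)$ with Delayed Actuation}
\label{sec:model}

\subsection{Dynamics Model}
The attitude $R\in SO(3)$ and the body angular velocity $\Om$ satisfy
\begin{equation}\label{eq:plant}
\dot R=R\Om^\times,\qquad \Jb\dot\Om=u-\Om\times\Jb\Om+\theta .
\end{equation}
Here $\Jb=\Jb^T>0$ is the true inertia, $u$ is the applied moment, and $\theta$ is a bounded measurable disturbance. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for its supremum over time. A \emph{controller} is a causal map from the history of $(R,\Om)$ and of the reference to a locally integrable command $M$. We set $M(t)=0$ for $t<0$.

\subsection{Actuator Model}
The applied moment is
\begin{equation}\label{eq:act}
u(t)=\int_{[0,\tau]}M(t-r)\,\mu_t(dr),
\end{equation}
where $\mu_t$ is a probability measure that depends measurably on $t$. The actuator belongs to the class $\cU_\tau$ if, for every $t_0$, its step response $t\mapsto\mu_t([0,t-t_0])$ is nondecreasing.

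\begin{remark}
The class contains every delay $u(t)=M(t-d(t))$ with $0\le d\le\tau$ and $t-d(t)$ nondecreasing. This includes constant delays and sample-and-hold with irregular periods of at most $\tau$. It also contains low-pass filters with unit gain and a nonnegative kernel supported in $[0,\tau]$.
\end{remark}

\subsection{Tracking Errors}
The reference satisfies $\dot R_d=R_d\Om_d^\times$, with $\Om_d$ bounded and Lipschitz. Let $\Theta\in[0,\pi]$ be the rotation angle of $R_d^TR$, so that the usual configuration error is $\Psi=1-\cos\Theta$. Let $e_\Om=\Om-R^TR_d\Om_d$. We measure the error and the inputs by
\begin{align}
\cE&=\Theta+\tau|e_\Om|,\\
\Delta&=\tau^2\big(\|\theta\|_\infty+\|\Om_d\|_\infty^2+\|\dot\Om_d\|_\infty\big).
\end{align}
The closed loop is \emph{ISS} if there are $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K$ such that $\cE(t)\le\beta_0(\cE(0),t)+\gamma_0(\Delta)$ for all initial states and all inputs. Our negative results already hold for $R_d\equiv I$.

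\section{Effects of Delay and Disturbances on the Attitude Dynamics}
\label{sec:neg}

On an axisymmetric body, an axial disturbance can turn the transverse angular velocity while a command is in transit. No controller can overcome this.

\begin{thm}\label{thm:no}
Let $\Jb=\mathrm{diag}(J_1,J_1,J_3)$ with $J_1\ne J_3$, and let $u(t)=M(t-\tau)$ with $\tau>0$. Put $w=\Om_1+i\Om_2$. For every controller, every initial state and all $\delta,t>0$, there is a disturbance with
\[
|\theta_3|\le\frac{8\pi J_1J_3}{|J_3-J_1|\,\tau^2},\qquad |(\theta_1,\theta_2)|\le\delta,
\]
for which $|w(t)|\ge|w(0)|+\delta t/J_1$. In particular, the closed loop is not ISS.
\end{thm}
\begin{proof}
See Appendix~B.
\end{proof}

On a triaxial body the standard law also fails. For $R_d\equiv I$, the geometric law of \cite{lee10}, which is the baseline in \cite{kotaru}, has the form
\begin{equation}\label{eq:pd}
M=-k_\Om\Om+\Om\times J\Om+v,\qquad |v|\le v_0,
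\end{equation}
with $k_\Om>0$ and a nominal inertia $J$. The term $v$ contains the attitude feedback. It may also contain any bounded causal augmentation, such as a filtered estimate limited by projection or a saturated integrator.

\begin{prop}\label{prop:pd}
Let $\Jb$ be triaxial, and let its intermediate axis be an eigenvector of $J$; for example, $J=\Jb$ or $J=0$. Apply \eqref{eq:pd} through a sample-and-hold of any period $\tau>0$. Then there are solutions with $\tau$-periodic $\Om$, arbitrarily large $|\Om(0)|$, and $\|\theta\|_\infty\le v_0+O(1/|\Om(0)|)$. In particular, the closed loop is not ISS.
\end{prop}
\begin{proof}
See Appendix~B.
\end{proof}

\section{Adaptive Attitude Control with a Global Delay Margin}
\label{sec:control}

Let $\cJ$ be a known compact set of triaxial inertias that contains $\Jb$. We take $\tau$ as the unit of time. This multiplies angular velocities by $\tau$ and moments by $\tau^2$, and it leaves \eqref{eq:plant} unchanged.

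\subsection{Normalized Angular Velocity}
Write $\Jb=U\,\mathrm{diag}(J_1,J_2,J_3)\,U^T$ with $U\in SO(3)$ and $J_1>J_2>J_3$. Define
\[
a_1=\tfrac{J_2-J_3}{J_1},\quad a_2=\tfrac{J_1-J_3}{J_2},\quad a_3=\tfrac{J_1-J_2}{J_3},
\]
\[
P=\mathrm{diag}\big(\sqrt{a_2a_3},\sqrt{a_1a_3},\sqrt{a_1a_2}\big)\,U^T .
\]
In the coordinates $x=P\Om$, torque-free motion is
\begin{equation}\label{eq:Q}
\dot x=Q(x):=(x_2x_3,\,-x_1x_3,\,x_1x_2).
\end{equation}
It conserves the norm $|x|_*=(x_1^2+2x_2^2+x_3^2)^{1/2}$. The planes $x_1=\pm x_3$ form the \emph{separatrix}. Choose $\kappa\ge1$ with $\kappa^{-1}|\Om|\le|P\Om|_*\le\kappa|\Om|$ on $\cJ$, and set $\beta=1/(4\kappa^2)$.

\subsection{Control Law}
The controller has positive parameters $k,T,S_1,S_2,S_4$, which are fixed in the appendices and depend only on $\cJ$. It runs in episodes. Each finite episode ends with a \emph{pause} of unit length, during which $M=0$. An episode is a tracking episode if $|\Om|\le k^2$ at its start, and a braking episode otherwise.

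\smallskip\noindent\textbf{Tracking episode.}
Let $\xi(t)$ be a continuous solution of $\exp(\xi^\times)=R_d^TR$ with $|\xi|=\Theta$ at the start. Apply
\begin{equation}\label{eq:track}
M=-k\,e_\Om-k^2\xi .
\end{equation}
Go to the pause if $|\Om|$ reaches $1$ or $|\xi|$ reaches $3\pi/2$. As with the lifted quaternion in \cite{mayhew}, the memory in $\xi$ avoids the topological obstruction on $SO(3)$.

\smallskip\noindent\textbf{Braking episode.}
Let $W$ be the value of $|\Om|$ at the start. Run the following stages in order, and go to the pause as soon as $|\Om|\le\beta W$.

\emph{Stage 1 (damping and adaptation).} For a time $S_1T$, apply
\[
M=-\frac WT\,\frac{\Om}{|\Om|}.
\]
Then choose $\Jh\in\cJ$ to minimize the prediction error
\begin{equation}\label{eq:adapt}
\sup_{t\le t'\le t+1/W}\Big|\Jh\big(\Om(t')-\Om(t)\big)+\int_t^{t'}\Om\times\Jh\Om\Big|,
\end{equation}
where $t,t'$ range over this stage. Build $\hat P$ from $\Jh$ as $P$ was built from $\Jb$, and put $\hat x=\hat P\Om/W$.

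\emph{Stage 2 (leaving the separatrix).} Until $|\hat x_3^2-\hat x_1^2|\ge1$, apply
\[
M=\frac WT\,\Jh\hat P^{-1}\big(1,\ -\hat x_2/|\hat x|_*,\ 2\big)^T .
\]
Go to the pause if this stage lasts $S_2T$.

\emph{Stage 3 (averaging).} Apply $M=0$ for a time $T$. Let $n$ be the unit vector along the integral of $\Om$ over this stage; go to the pause if the integral is zero. Of the two numbers $\hat x_1,\hat x_3$ at the end of the stage, let $\sigma$ be the sign of the one with larger modulus, and let $j\in\{1,3\}$ be the index of the other. Break ties arbitrarily.

\emph{Stage 4 (transverse braking).} For a time at most $S_4T$, apply the constant command
\begin{equation}\label{eq:brake}
M=\frac{W^{3/2}}{\sqrt T}\,(I-nn^T)\,\Jh\hat P^{-1}(\sigma\mathbf e_j+\mathbf e_2),
\end{equation}
where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. Then go to the pause.

\begin{remark}
The idea of Stage 4 is visible near a fast spin with $x_3>0$. A constant normalized moment $(f_1,f_2,0)$ tilts the spin to $x_1\approx f_2/x_3$, $x_2\approx-f_1/x_3$. The gyroscopic term then gives $\dot x_3=x_1x_2\approx-f_1f_2/x_3^2$. Moments of order $x_3^{3/2}$ therefore brake at an exponential rate, without any phase information. About the symmetry axis of an axisymmetric body, this gyroscopic term is absent.
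\end{remark}

\subsection{Main Result}
We state the result in the original units.

\begin{thm}\label{thm:main}
Let $\cJ$ be a compact set of triaxial inertias. There are controller parameters and constants $C,\lambda>0$, all depending only on $\cJ$, with the following property. For every $\tau>0$, the controller above, run with time unit $\tau$, gives
\begin{equation}\label{eq:main}
\cE(t)\le Ce^{-\lambda t/\tau}\,\cE(0)+C\big(\Delta+\Delta^{3/2}\big),\qquad t\ge0,
\end{equation}
for every $\Jb\in\cJ$, every actuator in $\cU_\tau$, every initial state in $SO(3)\times\mathbb R^3$, and all disturbances and references with $\Delta<\infty$.
\end{thm}
\begin{proof}
See Appendices C and D.
\end{proof}

\begin{cor}\label{cor:iff}
For an inertia $\Jb$ and $\tau>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] some controller makes \eqref{eq:plant} ISS for $R_d\equiv I$ and the known constant delay $\tau$;
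\item[(ii)] some controller achieves \eqref{eq:main} for all actuators in $\cU_\tau$;
\item[(iii)] $\Jb$ is triaxial or a multiple of the identity.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~D.
\end{proof}

\begin{remark}
The controller needs no bound on the disturbance. For fixed inputs, the ultimate attitude error in \eqref{eq:main} is $O(\tau^2)$. The factor $\tau^2$ in the disturbance gain cannot be improved: under the constant delay, a small constant disturbance acts unopposed on $[0,\tau]$ and turns a resting body by an angle of order $\tau^2|\theta|$.
\end{remark}

\begin{remark}
These results concern what is achievable globally. The constants in Theorem~\ref{thm:main} are very conservative, and they are not uniform as $\cJ$ approaches an axisymmetric inertia. The disturbance in Theorem~\ref{thm:no} is large when the delay is short. We do not treat saturation, sensor noise, or different delays on different axes, and we do not prove that the exponent $3/2$ in \eqref{eq:brake} is necessary.
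\end{remark}

\section{Conclusion}
\label{sec:con}
Global exponential ISS, adaptation to an unknown inertia and a prescribed delay margin can be achieved together on any compact set of triaxial bodies, given exact measurements, unsaturated moments and a common order-preserving delay. For axisymmetric bodies, ISS under delay is impossible. An off-center mass that breaks the symmetry of a vehicle therefore also creates the gyroscopic coupling that makes a global guarantee possible. The least growth of the control moment that suffices for \eqref{eq:main} remains open.

\section*{Appendix A: Identities for Euler's Equations}

Consider the forced equation
\begin{equation}\label{eq:slow}
x'=\eps^{-1}Q(x)+f .
\end{equation}
Along its solutions, $\big|(|x|_*)'\big|\le|f|_*$.

Off the separatrix, let $y$ be the one of $x_1,x_3$ with larger modulus, and let $z$ be the other. Changing the signs of $y,z,f_y,f_z$ together preserves \eqref{eq:slow}, so we take $y>|z|$. Then
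\[
y'=\frac{zx_2}{\eps}+f_y,\quad z'=\frac{yx_2}{\eps}+f_z,\quad x_2'=-\frac{yz}{\eps}+f_2 .
\]
Define
\begin{gather*}
D=y^2-z^2,\qquad B=y^2+x_2^2,\\
\phi=\arctan(x_2/y),\qquad \psi=\operatorname{artanh}(z/y).
\end{gather*}
We have $0<D\le B$ and $|x|_*^2=2B-D\in[B,2B]$. Differentiation gives
\begin{gather}
D'=2yf_y-2zf_z,\qquad B'=2yf_y+2x_2f_2,\label{eq:DB}\\
z=-\eps\phi'+\eps\,(yf_2-x_2f_y)/B,\label{eq:z}\\
x_2=\eps\psi'-\eps\,(yf_z-zf_y)/D.\label{eq:x2}
\end{gather}

For $f=0$, the equilibria are the three axes. The remaining orbits off the separatrix are periodic level curves of $(D,B)$. The remaining orbits in the two separatrix planes are half-ellipses that join the two halves of axis $2$.

\begin{lem}\label{lem:id}
Let $\Jb$ be triaxial and let $\Jh=\Jh^T>0$. Call a nonconstant torque-free motion of $\Jb$ \emph{shared} if it also solves $\Jh\dot\Om+\Om\times\Jh\Om=0$. If a periodic motion is shared, or if one motion in each separatrix plane is shared, then $\Jh$ is a multiple of $\Jb$.
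\end{lem}
\begin{proof}
Write $\Om^T\Jh\Om=x^TGx$ with $G$ symmetric. This form is constant on each shared motion. We first show that $G$ is diagonal.

A periodic orbit is invariant under $z\mapsto-z$ and under $x_2\mapsto-x_2$. Hence, on a shared periodic orbit,
\[
z(G_{z2}x_2+G_{zy}y)=0,\qquad x_2(G_{z2}z+G_{2y}y)=0 .
\]
A point with $x_2=0$ gives $G_{zy}=0$, and a point with $z=0$ gives $G_{2y}=0$. Then $G_{z2}=0$.

In the second case, homogeneity shows that $x^TGx$ is a multiple of $|x|_*^2$ on an open sector of each plane, and hence on each plane. The two multiples agree, since both planes contain axis $2$. The difference of the two forms vanishes on both planes, so it is a multiple of $x_3^2-x_1^2$. Again $G$ is diagonal.

Thus $\Jh$ is diagonal in the principal frame of $\Jb$. Neither $x_2x_3$ nor $x_1x_2$ vanishes identically on a nonconstant motion, so comparing the two Euler equations gives
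\[
a_1\Jh_1=\Jh_2-\Jh_3,\qquad a_3\Jh_3=\Jh_1-\Jh_2 .
\]
Their sum determines $\Jh_3/\Jh_1$, because $a_3>0$, and then $\Jh_2/\Jh_1$ is determined. The entries of $\Jb$ solve the same equations.
\end{proof}

\section*{Appendix B: Proofs of the Negative Results}

\noindent\textbf{Proof of Theorem~\ref{thm:no}.}
Put $c=(J_3-J_1)/J_1$ and $\Phi(s)=c\int_0^s\Om_3$. With $u_\perp=u_1+iu_2$ and $\theta_\perp=\theta_1+i\theta_2$, equation \eqref{eq:plant} gives
\[
\frac{d}{ds}\big(e^{-i\Phi}w\big)=\frac{e^{-i\Phi}(u_\perp+\theta_\perp)}{J_1},\qquad \ddot\Phi=\frac{c\,(u_3+\theta_3)}{J_3}.
\]
Let $\chi$ be the $C^1$ function that vanishes for $s\le0$ and has $\ddot\chi=8\pi/\tau^2$ on $(0,\tau/4)$, $\ddot\chi=-8\pi/\tau^2$ on $(\tau/4,\tau/2)$, and $\ddot\chi=0$ afterwards. Then $\chi=\pi/2$ for $s\ge\tau/2$. Write $w(0)=|w(0)|\zeta$ with $|\zeta|=1$. For signs $\sigma_l=\pm1$, $0\le l\le 2t/\tau$, apply
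\[
\theta_3(s)=\frac{J_3}{c}\sum_l\sigma_l\,\ddot\chi(s-l\tau/2),\qquad\theta_\perp=\delta\zeta e^{i\Phi}.
\]
The method of steps defines the motion and the disturbance, and the stated bounds hold. We obtain
\begin{equation}\label{eq:avg}
e^{-i\Phi(t)}w(t)=\zeta\Big(|w(0)|+\frac{\delta t}{J_1}\Big)+\frac1{J_1}\int_0^te^{-i\Phi}u_\perp\,ds .
\end{equation}

The integrand is zero for $s<\tau$. For $s\ge\tau$, choose $l$ with $[l\tau/2,(l+1)\tau/2]\subset[s-\tau,s]$. Reversing $\sigma_l$ leaves the state unchanged on $[0,s-\tau]$, and hence leaves $u$ unchanged on $[0,s]$. It changes $\Phi(s)$ by exactly $\pm\pi$, so it reverses the integrand at $s$. The integral in \eqref{eq:avg} therefore averages to zero over all sign sequences. For at least one sequence, the left side has modulus at least $|w(0)|+\delta t/J_1$. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:pd}.}
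We use the classical integrable motion under a constant moment about the intermediate axis \cite{leimanis}. Put $b=k_\Om/J_2$. For large $A$, let
\[
\ddot\psi=-bA-\tfrac12A^{-4}\sinh2\psi,\qquad\psi(0)=0,\quad\dot\psi(0)=A .
\]
Then $x=(A^{-2}\sinh\psi,\ \dot\psi,\ A^{-2}\cosh\psi)$ solves $\dot x=Q(x)-bA\mathbf e_2$. Moreover,
\[
\dot\psi^2=g(\psi):=A^2-2bA\psi-A^{-4}\sinh^2\psi .
\]
The function $g$ is concave, with simple zeros $\psi_-<0<\psi_+$ and $|\psi_\pm|\le4\log A$. Thus the motion is periodic. Concavity gives $g(\psi)\ge A^2(1-\psi/\psi_\pm)$ between $0$ and $\psi_\pm$, so the period is at most $32(\log A)/A$. The period is continuous in $A$. Hence it divides $\tau$ for arbitrarily large $A$.

For such $A$, every sample is $x=(0,A,A^{-2})$. At this point \eqref{eq:pd} gives
\[
M=-bA\,\Jb P^{-1}\mathbf e_2+v+O(1/A),
\]
because $\Om\times J\Om$ vanishes on the intermediate axis. On each sampling interval, let $\theta$ cancel the last two terms. Then $\Om=P^{-1}x$ is a closed-loop solution. ISS would bound all these periodic solutions by one constant, which is impossible. \hfill$\square$

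\section*{Appendix C: Braking Episodes}

In Appendices C and D we have $\tau=1$. In a braking episode we use the slow time $s=t/T$ and set
\[
\eps=\frac1{WT},\qquad x=\frac{P\Om}{W},\qquad f=\frac TW\,P\Jb^{-1}(u+\theta).
\]
Then \eqref{eq:slow} holds, and the delay is at most $1/T$. We work under the condition
\begin{equation}\label{eq:small}
\max\big\{1/T,\ \eps,\ T\|\theta\|_\infty/W\big\}\le\eta' .
\end{equation}
Let $\lambda_M$ be the largest eigenvalue that occurs in $\cJ$, and fix $S_1=8\lambda_M$.

\begin{lem}\label{lem:one}
For each $\eta>0$ there is $\eta'>0$ with the following property. If \eqref{eq:small} holds and Stage 1 runs to completion, then $\|\Jh-\alpha\Jb\|\le\eta$ for some $\alpha>0$.
\end{lem}
\begin{proof}
Suppose not. Then there is a sequence of completed stages, indexed by $m$, with $\eta'_m\to0$, $\Jb_m\to\Jb$ and $\Jh_m\to\Jh$, where $\Jh$ is not a multiple of $\Jb$. The paths $X_m=\Om/W$ on $[0,S_1]$ satisfy $\beta<|X_m|\le C$. Let $L$ be the set of all subsequential limits of points $X_m(s_m)$.

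\emph{Location of the paths.} For the true inertia, the error \eqref{eq:adapt} is at most $(W/T+\|\theta\|_\infty)/W\le2\eps W$. The same bound holds for the minimizer. Now use the fast time $Wt$, in which the stage has length $S_1/\eps\to\infty$. On a unit interval adjacent to $s_m$, the paths converge to a torque-free motion of $\Jb$, and this motion also solves the Euler equation of $\Jh$. By analyticity it does so for all time. So every point of $L$ is an equilibrium or lies on a shared motion. By Lemma~\ref{lem:id}, $L$ lies in the union of axis $1$, axis $3$ and one separatrix plane.

These three sets meet only at the origin. After passing to a subsequence, the connected paths therefore lie within $o(1)$ of one half-axis, or within $o(1)$ of the plane. In the second case put $x=PX_m$ and $\varsigma=x_2/|x|_*$. Then
\[
\eps\varsigma'=-x_1x_3/|x|_*+o(1).
\]
On the plane, $x_1x_3$ has a fixed sign and vanishes only on axis $2$, where $|\varsigma|=1/\sqrt2$. Fix a small $\nu>0$. For large $m$, $\varsigma'$ has a fixed sign and modulus at least $c_\nu/\eps$ whenever $|\varsigma|\le1/\sqrt2-\nu$. These times form at most one interval, of length $O(\eps)$. Before that interval the path stays near one half of axis $2$, and the same is true after it.

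\emph{Decay.} In both cases, outside a set of times of measure $o(1)$, the direction of $X_m$ varies by less than $\pi/3$ over the preceding delay window. Let $H=(X_m^T\Jb_mX_m)^{1/2}$. At those times
\[
H'\le-\big(\tfrac12-\eta'_m\big)\frac{|X_m|}{H}\le-\frac1{4\sqrt{\lambda_M}},
\]
and $H'$ is uniformly bounded at all times. Hence $H(S_1)\le\sqrt{\lambda_M}-2\sqrt{\lambda_M}+o(1)<0$, a contradiction.
\end{proof}

From now on $\eta$ is small, and $\eta'\le\eta^2$ is given by Lemma~\ref{lem:one}. Then $\alpha$ lies in an interval $[\alpha_0,\alpha_1]\subset(0,\infty)$ that depends only on $\cJ$. The eigenvalues in $\cJ$ are uniformly separated, so we may choose the signs of the columns of $U$ to get
\begin{equation}\label{eq:close}
\hat P=P+O(\eta),\qquad \Jh\hat P^{-1}=\alpha\Jb P^{-1}+O(\eta).
\end{equation}
Before the pause we have $|x|_*\ge c_0:=\beta/\kappa$.

Below, $C$ depends only on $\cJ$. The constants $K$, and those in $O(\cdot)$, may also depend on the time limits of the current and earlier stages. None depends on $\eta$, $T$ or $W$. We choose $S_2$, then $S_4$, and then $\eta$.

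\begin{lem}\label{lem:two}
There is $S_2$ such that, for all small $\eta$, Stage 2 does not reach its time limit under \eqref{eq:small}.
\end{lem}
\begin{proof}
Throughout the stage $|f|\le C$, so $|x|_*$ grows at most at rate $C$ from an initial value at most $C$. For small $\eta$, the stopping rule gives $|x_3^2-x_1^2|\le2$. After the first delay window,
\[
f=\alpha\,(1,\,-\bar m,\,2)+O(\eta),
\]
where $\bar m(s)$ is an average of $x_2/|x|_*$ over $[s-\eta,s]$.

Put $p=x_3+x_1$ and $q=x_3-x_1$. Then
\[
p'=\frac{x_2p}{\eps}+3\alpha+O(\eta),\qquad q'=-\frac{x_2q}{\eps}+\alpha+O(\eta).
\]
By variation of constants, each of $p,q$ has at most one zero. The rest of the stage thus splits into at most three open intervals off the separatrix. We claim that each such interval $(s_a,s_b)$ satisfies
\begin{equation}\label{eq:len}
s_b-s_a\le C\big(1+|x(s_a)|_*\big).
\end{equation}
With the linear growth of $|x|_*$, the claim bounds the length of the stage by a constant that depends only on $\cJ$. Any larger $S_2$ proves the lemma.

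\emph{Step 1: the body stays near axis $2$.} On $(s_a,s_b)$ we have $f_y=c_y+O(\eta)$ and $f_z=c_z+O(\eta)$, with constants $|c_y|,|c_z|\in\{\alpha,2\alpha\}$. Since $|\phi|<\pi/2$ and $B\ge c_0^2/2$, identity \eqref{eq:z} gives $|\int z|\le K\eps$ on every subinterval. Using \eqref{eq:DB} and $|z|<y$, we get
\[
\operatorname{sgn}(c_y)\big(D(s_2)-D(s_1)\big)\ge\alpha\int_{s_1}^{s_2}y-K\eps
\]
for $s_a\le s_1\le s_2\le s_b$.

Suppose $c_y>0$, and put $Y(s)=\alpha\int_{s_a}^sy-K\eps$. Then $Y\le D\le\min(y^2,2)$. Once $Y$ is positive, $(\sqrt Y)'\ge\alpha/2$, so $Y$ would exceed $2$ within a time $3/\alpha$. Hence $Y\le0$ on $[s_a,s_b-3/\alpha]$. If $c_y<0$, apply the same argument backwards from $s_b$. In both cases
\[
\int_{\mathcal I}y\le K\eps,\qquad\mathcal I=[s_a+3/\alpha,\ s_b-3/\alpha].
\]
If $\mathcal I$ is empty, \eqref{eq:len} already holds. Otherwise \eqref{eq:z} shows that the total variation of $\phi$ on $\mathcal I$ is at most $K$.

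\emph{Step 2: the damping is then effective.} We have $x_2/|x|_*=\varrho\sin\phi$ with $\varrho\in[1/\sqrt2,1]$. If $[s-\eta,s]\subset\mathcal I$, it follows that
\[
\bar m(s)\sin\phi(s)\ge\tfrac1{\sqrt2}\sin^2\phi(s)-\int_{s-\eta}^s|\phi'| .
\]
The last term has integral at most $K\eta$. Also $\sin^2\phi\ge1-y/\sqrt B$, and by \eqref{eq:DB},
\[
(\sqrt B)'=yf_y/\sqrt B+f_2\sin\phi .
\]
So $\sqrt B$ decreases over $\mathcal I$ by at least $\alpha|\mathcal I|/\sqrt2-K\eta$. It is positive and starts at a value at most $|x(s_a)|_*+C$. Taking $K\eta\le1$ gives \eqref{eq:len}.
\end{proof}

\begin{lem}\label{lem:four}
There is $S_4$ such that, for all small $\eta$, the following holds under \eqref{eq:small}. Stage 3, if completed, yields a nonzero integral, and Stage 4 does not reach its time limit. Moreover, $|x|_*\le C$ throughout the episode, and $|x|_*$ changes by $O(\eta)$ during the pause.
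\end{lem}
\begin{proof}
Up to the end of Stage 3 we have $|f|\le C$, so $|x|_*\le\Lambda$ for a constant $\Lambda$ fixed by $\cJ$ and $S_2$. If the pause begins before Stage 4, the assertions are immediate.

\emph{Stage 3.} The stage starts with $D\ge3/4$, and $\int|f|=O(\eta)$ over it. By \eqref{eq:DB}, $D\ge1/2$ throughout. Hence $\sigma$ is the true sign of the dominant coordinate, $j$ is the index of $z$, and $\int y\ge1/\sqrt2$. Identities \eqref{eq:z} and \eqref{eq:x2} give $\int z=O(\eps)$ and $\int x_2=O(\eps)$. Therefore $n$ is within $O(\eps)$ of the true principal axis of $y$. This is more accurate than \eqref{eq:close}, and Stage 4 needs it.

\emph{Stage 4 and the pause.} Here
\[
f=h(s)\,F/\sqrt\eps+O(\eta),
\]
where $F=P\Jb^{-1}(I-nn^T)\Jh\hat P^{-1}(\sigma\mathbf e_j+\mathbf e_2)$, and $h$ is the response of the actuator to a rectangular pulse. By the definition of $\cU_\tau$, $h$ takes values in $[0,1]$ and has total variation at most $2$. It equals $1$ from the end of the first delay window until the pause.

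The $y$-row of $P\Jb^{-1}$ is parallel to the principal axis of $y$, so $F_y=O(\eps)$. By \eqref{eq:close} and the sign convention of Appendix~A, both $F_z$ and $F_2$ equal $\alpha+O(\eta)$. Since $\sqrt\eps\le\eta$, we have $f_y=O(\eta)$.

Consider the compact region
\[
\mathcal D=\big\{y>0,\ D\ge c_0^2/(4\Lambda^2),\ B\le2\Lambda^2\big\}.
\]
The stage starts in its interior. While $x\in\mathcal D$, substitute \eqref{eq:z} and \eqref{eq:x2} into \eqref{eq:DB}. With $\gamma=2h^2F_zF_2\,y/(BD)\ge0$, this gives
\begin{align*}
D'&=-\gamma D+2\sqrt\eps\,F_z\,h\phi'+O(\eta),\\
B'&=-\gamma B+2\sqrt\eps\,F_2\,h\psi'+O(\eta).
\end{align*}
The functions $\phi,\psi,\gamma$ are bounded on $\mathcal D$. Since $h$ has bounded variation, integration by parts bounds $\int h\phi'$ and $\int h\psi'$ uniformly in $\eps$. Subtracting the integrals of the middle terms thus changes $D$ and $B$ by $O(\eta)$, and leaves two equations of the form $Z'=-\gamma Z+O(\eta)$. Let $\Gamma=\int\gamma$, and use the subscript $0$ for the start of the stage. Then
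\begin{gather*}
D=D_0e^{-\Gamma}+O(\eta),\qquad B=B_0e^{-\Gamma}+O(\eta),\\
|x|_*^2=2B-D=|x_0|_*^2\,e^{-\Gamma}+O(\eta).
\end{gather*}

Before the pause $|x|_*\ge c_0$, so $e^{-\Gamma}\ge c_0^2/\Lambda^2-O(\eta)$. During the pause $\Gamma$ increases by $O(\eta)$, so $|x|_*$ changes by $O(\eta)$. Thus $D\ge c_0^2/(2\Lambda^2)-O(\eta)$ and $B\le\Lambda^2+O(\eta)$. For small $\eta$, the state never leaves $\mathcal D$.

Finally, $y/(BD)\ge B^{-3/2}$. So $\gamma\ge\gamma_*:=\alpha_0^2(2\Lambda^2)^{-3/2}$ while $h=1$. Choose $S_4$ with $\Lambda^2e^{-\gamma_*(S_4-1)}<c_0^2/2$. Reaching the time limit would then give $|x|_*<c_0$, which is impossible.
\end{proof}

Fix $\eta$ small enough for these lemmas, and then fix $\eta'$. With $k$ from Lemma~\ref{lem:track} below, set $T=1/(\eta'k^2)$.

\begin{lem}\label{lem:brake}
There are $T_*$ and $C$, depending only on $\cJ$, such that every braking episode lasts at most $T_*$, and:
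\begin{enumerate}
\item[(a)] $|\Om|\le C(W+W^{3/2}+\Delta)$ throughout;
\item[(b)] if $W\ge T\Delta/\eta'$, then $|\Om|\le CW$ throughout, and $|\Om|\le W/2$ at the end.
\end{enumerate}
\end{lem}
\begin{proof}
The time limits bound the duration. Part (a) follows from $|M|\le C(W+W^{3/2})$ and $\frac d{dt}|P\Om|_*\le C|u+\theta|$. In (b), condition \eqref{eq:small} holds because $W>k^2$. By Lemmas \ref{lem:two} and \ref{lem:four}, the pause starts with $|\Om|\le\beta W$, that is, with $|x|_*\le1/(4\kappa)$. For small $\eta$ it ends with $|x|_*\le1/(2\kappa)$, which gives $|\Om|\le W/2$. The bound during the episode is in Lemma~\ref{lem:four}.
\end{proof}

\section*{Appendix D: Proof of the Main Result}

\begin{lem}\label{lem:track}
For any compact set of inertias there are $k\in(0,1)$ and $C,\lambda>0$ with the following property. If $\Delta\le k^4$, a tracking episode that starts at $t_0$ never ends, and $\cE(t)\le Ce^{-\lambda(t-t_0)}\cE(t_0)+C\Delta$.
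\end{lem}
\begin{proof}
Until the last line, constants do not depend on $k$. Write $e=e_\Om$. For $|\xi|\le3\pi/2$, the standard kinematics of the logarithm give $\xi\cdot\dot\xi=\xi\cdot e$ and $|\dot\xi|\le C|e|$. Also
\[
\Jb\dot e=u-e\times\Jb e+r,\qquad|r|\le C\big(\Delta+\sqrt\Delta\,|e|\big).
\]
We use the usual Lyapunov function with a cross term \cite{lee10}:
\[
V=V_0+ak\,\xi\cdot\Jb e,\qquad V_0=\tfrac12e\cdot\Jb e+\tfrac12k^2|\xi|^2 .
\]
Choose $a>0$ small, independently of $k$. Then $0.9V_0\le V\le1.1V_0$, and
\begin{align*}
\dot V\le{}&-k|e|^2-ak^3|\xi|^2-ak^2\xi\cdot e+Cak|e|^2\\
&+(e+ak\xi)\cdot(u-M+r).
\end{align*}
So $N=\sqrt V$ satisfies $\dot N\le-ckN+C(|u-M|+|r|)$.

Let $N_*(t)$ be the maximum of $N$ on $[t-2,t]\cap[t_0,\infty)$, and suppose that $N\le\pi k$ up to time $t$. The command vanishes on $[t_0-1,t_0)$, so $|M|,|u|\le CkN_*$. Also $|r|\le C(k^2N+\Delta)$. Thus $\dot N\le CkN_*+C\Delta$ on $[t_0,t_0+1]$. Differentiating \eqref{eq:track} gives $|\dot M|\le Ck(|u|+kN+\Delta)$. For $t\ge t_0+1$, this yields $|u-M|\le C(k^2N_*+\Delta)$, and hence
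\[
\dot N\le-ckN+Ck^2N_*+C\Delta .
\]
For small $k$, Gronwall's inequality on the first unit interval and Halanay's inequality \cite{halanay} afterwards give some $\lambda\in(0,ck)$ with
\begin{equation}\label{eq:N}
N(t)\le e^{Ck-\lambda(t-t_0)}N(t_0)+C\Delta/k .
\end{equation}

At $t_0$ we have $|\xi|\le\pi$ and $|e|\le2k^2$. So \eqref{eq:N} gives $N\le0.75\pi k+Ck^2<\pi k$ for small $k$, and the bound $N\le\pi k$ persists. It implies $|\xi|\le\pi/\sqrt{0.45}<3\pi/2$ and $|\Om|\le Ck<1$, so the episode never ends. Now fix $k$. Since $\Theta\le|\xi|$, with equality at $t_0$, \eqref{eq:N} gives the estimate.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Each episode lasts at least one unit, contains finitely many switches, and keeps $\Om$ bounded. So solutions exist for all time. Put $\Delta_1=\min\{k^4/4,\ \eta'k^2/T\}$.

\emph{Case 1: $\Delta\le\Delta_1$.} If $|\Om(0)|\le k^2$, apply Lemma~\ref{lem:track}. Otherwise $|\Om(0)|\le2\cE(0)$, because $|\Om_d|\le k^2/2$. Lemma~\ref{lem:brake}(b) applies to every braking episode. Episode $i=0,1,\dots$ starts with $k^2<W_i\le2^{-i}|\Om(0)|$ and ends by time $(i+1)T_*$. Throughout it,
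\[
\cE(t)\le\pi+k^2+CW_i\le C'W_i\le C''2^{-t/T_*}\cE(0).
\]
After finitely many braking episodes a tracking episode starts, and Lemma~\ref{lem:track} completes \eqref{eq:main}.

\emph{Case 2: $\Delta>\Delta_1$.} Call an episode \emph{good} if it is a braking episode with $W\ge T\Delta/\eta'$. In any other braking episode, Lemma~\ref{lem:brake}(a) gives $|\Om|\le C\Delta^{3/2}$. In a tracking episode, $|\Om|\le1$ until the pause and $|M|\le C(1+\sqrt\Delta)$, so the same bound holds. A maximal run of good episodes starts at time $0$ or at the end of an episode that is not good. Lemma~\ref{lem:brake}(b) therefore gives
\[
|\Om(t)|\le C2^{-t/T_*}|\Om(0)|+C\Delta^{3/2}.
\]
Now use $|\Om(0)|\le\cE(0)+\sqrt\Delta$, $\cE\le\pi+|\Om|+\sqrt\Delta$ and $\Delta>\Delta_1$ to obtain \eqref{eq:main}. Rescaling time gives the result for every $\tau$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:iff}.}
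Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{thm:no}. For triaxial $\Jb$, (ii) is Theorem~\ref{thm:main} with $\cJ=\{\Jb\}$.

For $\Jb$ a multiple of the identity, use only Stage 1, with $\beta=1/4$. The gyroscopic term vanishes, so under \eqref{eq:small} the direction of $\Om$ varies by $O(\eta')$ over a delay window. The decay estimate in the proof of Lemma~\ref{lem:one} shows that $|\Om|$ reaches $W/4$ within the stage. Lemma~\ref{lem:brake} follows, and the proof of Theorem~\ref{thm:main} applies unchanged. \hfill$\square$

\end{document}
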